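# Variance boosting in multi-pass Bayesian estimation: non-convergence and a sharp uniqueness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-pass Bayesian estimation repeatedly updates a prior with the same data. Its variance-boosted version keeps each standard deviation at or above $c$ times the absolute value of the corresponding mean. Lei, Zhou, Filar and Ye conjectured that the iterates converge to a fixed point determined mainly by the data. We disprove both parts of the conjecture for this floor and every $c>0$, using products of Gaussians and exact posterior moments. On suitable logistic regression datasets with $k$ features, the rescaled iterates approximately follow any prescribed inward-pointing vector field on the unit ball of $\mathbb R^k$. Two features suffice for non-convergence from an open set of priors. For smooth strongly log-concave likelihoods, we find a sharp dimension-free threshold for the condition number, $\kappa_c=(1+\sqrt{1+c^2})^2/c^2$, which is about 402 at the default $c=0.1$. Below it, all convergent runs have the same limit, and this point is locally stable if none of its means is zero. Above it, there are likelihoods in sufficiently high dimension with arbitrarily many fixed points, and others with persistent oscillation. Convergence from every prior below the threshold remains open in general.

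**Keywords** Multi-pass Bayesian estimation · Variance boosting · Moment matching · Log-concavity · Fixed point

## 1 Introduction

Repeated use of a dataset links Bayesian inference to maximum likelihood estimation. Under regularity conditions, multiplying a prior by higher and higher powers of the likelihood concentrates it at the maximum likelihood estimate (MLE). This is the basis of data cloning (Lele et al 2007). Multi-pass Bayesian estimation (MBE), proposed by Lei et al (2023), reduces the cost by fitting a product distribution after each multiplication. The fitted distributions can become too narrow to move quickly, so Lei et al also introduced *variance boosting*, which imposes a floor on each variance. In their experiments, the floor on a standard deviation is one tenth of the absolute value of the parameter's mean.

Lei et al proved convergence for exact Bayesian updates. For their approximate updates, they conjectured that the iterates generally converge to fixed points, and that these depend mostly on the data. The conjecture looks safest for log-concave likelihoods. These have no spurious local maxima, and each pass moves the mean by a gradient step on a convex function. However, that function depends on the variances, and the floor makes the variances depend on the mean.

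In this paper, we show that this feedback can produce essentially arbitrary dynamics, and we determine how ill-conditioned a likelihood must be for this to happen. We work with products of Gaussians, exact moments, and a floor $c$ on the coefficient of variation. Our results are as follows.

- For every $c>0$, logistic regression can emulate any inward-pointing vector field on a ball (Theorem 3). Some datasets have arbitrarily many fixed points, and others never settle from an open set of priors. With a known intercept, non-convergence needs only two parameters. For $c\le 1/2$, it cannot occur for a smooth integrable log-concave likelihood with one parameter (Theorem 2).
- Suppose that the negative log-likelihood is smooth and strongly convex, with condition number below
$$\kappa_c=\left(\frac{1+\sqrt{1+c^2}}{c}\right)^2. \tag{1}$$
Then only one limit is possible, in any dimension. If none of its means is zero, it attracts every run that eventually stays on the floor with each mean at least two thirds of its limiting value, in ratio (Theorem 1).
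- For every $\kappa>\kappa_c$, likelihoods of condition number at most $\kappa$ and sufficiently high dimension emulate all inward-pointing vector fields (Theorem 4). Both conclusions of the previous item then fail.

The closest earlier analysis is that of Andrieu et al (2024), who also alternate a Bayesian update with a projection, in the manner of assumed density filtering (Minka 2001). They identify the mean update as a gradient step and prove convergence results for a prescribed variance schedule, which has no feedback from the mean. Feedback between an iterate and its objective is studied in performative prediction. There the sharp general bound on the sensitivity is the reciprocal of a condition number (Perdomo et al 2020; Mendler-Dünner et al 2020), and hard fixed-point problems can be encoded just beyond it (Anagnostides et al 2026). Bounds of order $\kappa^{-1/2}$ are known for quasi-variational inequalities with gradient operators (Wachsmuth 2020). The geometry behind our constant is that of Wielandt's inequality (Horn and Johnson 2013). Our contribution is to prove a bound with this constant for posterior means, whatever the strength of the likelihood, and to attain it with Gaussian priors.

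Cycles of gradient descent on logistic regression were constructed by Meng et al (2024). Those cycles rely on large steps, whereas the steps in our examples are arbitrarily small. The strategy of embedding an arbitrary vector field in a restricted class of systems goes back at least to Smale (1976).

Section 2 defines the update and collects the standard facts that we use. Section 3 proves the positive results. Section 4 constructs the counterexamples, and Sect. 5 discusses their scope.

## 2 Variance-boosted multi-pass Bayesian estimation

### 2.1 The update operator

Let $\ell=e^{-f}$ be an integrable likelihood on $\mathbb R^d$, with $f$ smooth and convex. We say that $\ell$ has *condition number at most* $\kappa$ if there are constants $0<\mu\le L$ with
$$\mu I\preceq\nabla^2f(\theta)\preceq LI\quad\text{for all }\theta,\qquad L/\mu=\kappa. \tag{2}$$
We assume (2) only where stated. For vectors, $\|\cdot\|$ is the Euclidean norm, while $|m|$ and $a\circ b$ are the componentwise absolute value and product.

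A *prior* is a pair $(m,\sigma)\in\mathbb R^d\times(0,\infty)^d$. It represents $N(m,S^2)$, where $S=\operatorname{diag}(\sigma)$. Let $T(m,\sigma)$ be the posterior mean and $s_i(m,\sigma)$ the posterior standard deviation of $\theta_i$. The variance-boosted update is $\mathcal V(m,\sigma)=(m',\sigma')$, where
$$m'=T(m,\sigma),\qquad \sigma_i'=\max\{s_i(m,\sigma),\,c|m_i'|\}. \tag{3}$$
For $c=0.1$, this is the rule in Sect. 2.1 of Lei et al (2023) for Gaussian factors, with the floor computed from the fitted mean and without Monte Carlo error.

An *orbit* is a sequence $(m_j,\sigma_j)=\mathcal V^j(m_0,\sigma_0)$. Limits of orbits are taken in $\mathbb R^d\times[0,\infty)^d$, which corresponds to weak convergence of the distributions. A *fixed point* is a prior that $\mathcal V$ leaves unchanged. A prior is *on the floor* if $\sigma=c|m|$.

Under (2), let $Z$ be a standard Gaussian vector and define
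$$G(m,\sigma)=-\nabla_m\log \mathbb E\,\ell(m+SZ)=\frac{\mathbb E[(\ell\,\nabla f)(m+SZ)]}{\mathbb E\,\ell(m+SZ)}.$$
Gaussian integration by parts gives
$$T(m,\sigma)=m-S^2G(m,\sigma). \tag{4}$$
These formulas extend $G$ and $T$ continuously to $\sigma\in[0,\infty)^d$.

### 2.2 Posterior variances and covariances

The standardized parameter $u=S^{-1}(\theta-m)$ has posterior density proportional to $e^{-\Psi}$, where $\Psi(u)=\|u\|^2/2+f(m+Su)$. In particular $\nabla^2\Psi\succeq I$. We use two published results for this density, both applied only to polynomials $\varphi$ and $\psi$.

The first is the inequality of Brascamp and Lieb (1976),
$$\operatorname{Var}\varphi\le \mathbb E\big[\nabla\varphi^\top(\nabla^2\Psi)^{-1}\nabla\varphi\big]\le\mathbb E\|\nabla\varphi\|^2. \tag{5}$$
We also use its standard spectral form. The nonnegative self-adjoint operator $\mathcal L=-\Delta+\nabla\Psi\cdot\nabla$ on $L^2$ of the posterior satisfies $\mathcal L\succeq I$ on functions of mean zero.

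The second is the Helffer–Sjöstrand identity (Helffer and Sjöstrand 1994; Helffer 1998). If $\nabla^2\Psi$ is also bounded, then
$$\operatorname{Cov}(\varphi,\psi)=\big\langle\nabla\varphi,(\mathcal L+\nabla^2\Psi)^{-1}\nabla\psi\big\rangle_{L^2}, \tag{6}$$
where $\mathcal L$ acts on each component of a vector field.

Under (2), we have
$$\frac{\sigma_i^2}{1+L\sigma_i^2}\le s_i^2\le\frac{\sigma_i^2}{1+\mu\sigma_i^2}. \tag{7}$$
The upper bound follows from (5). The lower bound follows from the Cauchy–Schwarz inequality, since $\operatorname{Cov}(u_i,\partial_i\Psi)=1$ and $\mathbb E(\partial_i\Psi)^2=\mathbb E\,\partial_i^2\Psi$.

## 3 Theoretical analysis

### 3.1 A comparison inequality

We first compare the updates of two priors. When both priors are point masses, the following lemma is the usual gradient inequality for smooth strongly convex functions (Nesterov 2004, Theorem 2.1.12).

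**Lemma 1** *Assume (2). Let $\Delta G$, $\Delta T$ and $\Delta\sigma$ be the differences of $G$, $T$ and $\sigma$ between any two points of $\mathbb R^d\times[0,\infty)^d$. Then*
$$\Big\|\Delta G-\frac{L+\mu}{2}\Delta T\Big\|\le\frac{L-\mu}{2}\sqrt{\|\Delta T\|^2+\|\Delta\sigma\|^2}. \tag{8}$$
*Consequently, with $\Lambda=(\kappa-1)/(2\sqrt\kappa)$,*
$$(L+\mu)\,\Delta G\cdot\Delta T\ge\mu L\big(\|\Delta T\|^2-\Lambda^2\|\Delta\sigma\|^2\big). \tag{9}$$

*Proof* Squaring (8) and discarding $\|\Delta G\|^2$ gives (9). By continuity, it suffices to prove (8) for positive standard deviations.

For fixed $\sigma$, the map $m\mapsto T(m,\sigma)$ is the mean map of a regular exponential family with support $\mathbb R^d$ and natural parameter $S^{-2}m$. Hence $(m,\sigma)\mapsto(T,\sigma)$ is a diffeomorphism of $\mathbb R^d\times(0,\infty)^d$. Join the two priors by the curve along which $(T,\sigma)$ has constant velocity. By integration, it suffices to prove (8) with the differences replaced by derivatives along this curve.

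Write $a=\dot m$ and $b=\dot\sigma$. Up to a constant, the derivative of the log posterior density of $\theta$ is $\psi=\sum_i(a_iu_i+b_iu_i^2)/\sigma_i$. Thus $\dot T=S\operatorname{Cov}(u,\psi)$. Put $H=\nabla^2f(m+Su)$ and
$$x=S(\mathcal L+I+SHS)^{-1}\nabla\psi,\qquad Y=Hx.$$
By (6), $\dot T=\mathbb Ex$. The definition of $x$ gives
$$(\mathcal L+I)x+S^2Y=a+2b\circ u. \tag{10}$$
Differentiating $G=S^{-2}(m-T)$ and taking expectations in (10), we obtain
$$\dot G=S^{-2}(a-\dot T+2b\circ\mathbb Eu)=\mathbb EY.$$

Let a tilde denote subtraction of the posterior expectation, and let $R=(\mathcal L+I)^{-1}$. The centered part of (10) is
$$\tilde x=z-S^2R\tilde Y,\qquad z=2b\circ R\tilde u.$$
The operator $R$ has norm at most $1/2$ on centered functions, and $\operatorname{Var}u_i\le1$. Therefore $\|z\|_{L^2}\le\|b\|$.

The operator $S^2R$ is nonnegative and self-adjoint, because $R$ acts componentwise. Define the commuting operators $A=I+\mu S^2R$ and $B=I+LS^2R$, and set
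$$p=\tilde Y-\mu\tilde x=A\tilde Y-\mu z,\qquad q=\tilde Y-L\tilde x=B\tilde Y-Lz.$$
Then $Bp-Aq=(L-\mu)z$. The vectors $(AB)^{-1/2}Bp$ and $(AB)^{-1/2}Aq$ have inner product $\langle p,q\rangle_{L^2}$. Since $AB\succeq I$,
$$-4\langle p,q\rangle_{L^2}\le\big\|(AB)^{-1/2}(Bp-Aq)\big\|_{L^2}^2\le(L-\mu)^2\|b\|^2.$$

Finally, (2) gives $(Y-\mu x)\cdot(Y-Lx)\le0$ pointwise. Splitting its expectation into constant and centered parts yields
$$(\dot G-\mu\dot T)\cdot(\dot G-L\dot T)\le-\langle p,q\rangle_{L^2}\le\frac{(L-\mu)^2}{4}\|\dot\sigma\|^2.$$
Completing the square gives the derivative form of (8). □

The lemma controls how far Gaussian smoothing can move the maximizer of a likelihood.

**Corollary 1** *Assume (2). For each $\sigma\in[0,\infty)^d$, the function $G(\cdot,\sigma)$ has a unique zero $M(\sigma)$, which maximizes $m\mapsto\mathbb E\,\ell(m+SZ)$. Moreover,*
$$\|M(\sigma)-M(\sigma')\|\le\frac{\kappa-1}{2\sqrt\kappa}\,\|\sigma-\sigma'\|. \tag{11}$$

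*Proof* The function $m\mapsto\mathbb E\,\ell(m+SZ)$ is positive and vanishes at infinity. It therefore has a maximizer, at which $G=0$. At any zero of $G$ we have $T=m$. Uniqueness and (11) now follow from (9). □

The constant in (11) does not depend on the dimension. We show in Corollary 3 that it is optimal.

### 3.2 Likelihoods below the threshold

Let $\rho=c\Lambda$. Solving a quadratic inequality in $\sqrt\kappa$ shows that $\rho<1$ if and only if $\kappa<\kappa_c$.

**Theorem 1** *Assume (2) with $\kappa<\kappa_c$. Then there is a unique $m^*$ with $G(m^*,c|m^*|)=0$, and the following hold.*

(a) *Every convergent orbit has limit $(m^*,c|m^*|)$. In particular, $\mathcal V$ has at most one fixed point. The MLE satisfies $\|m^*-\theta_{ML}\|\le\rho\|m^*\|$.*

(b) *Suppose that no coordinate of $m^*$ is zero. Then $(m^*,c|m^*|)$ is an asymptotically stable fixed point. An orbit converges to it geometrically if, for all large $j$, it is on the floor and satisfies $m_{j,i}/m_i^*\ge2/3$ for every $i$.*

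*Proof* By Corollary 1, the map $m\mapsto M(c|m|)$ is a contraction of $\mathbb R^d$ with constant $\rho$. This gives the existence and uniqueness of $m^*$. Since $M(0)=\theta_{ML}$, the bound in (a) follows from (11).

Suppose that an orbit converges to $(m,\sigma)$. By (3) and (7),
$$c^2m_i^2\le\sigma_i^2\le\max\Big\{\frac{\sigma_i^2}{1+\mu\sigma_i^2},\,c^2m_i^2\Big\},$$
so $\sigma=c|m|$. Also, (7) gives $\sigma_{j+1,i}^{-2}\le\sigma_{j,i}^{-2}+L$, and hence $\sum_j\sigma_{j,i}^2=\infty$. By (4),
$$m_{j+1,i}-m_{j,i}=-\sigma_{j,i}^2\,G_i(m_j,\sigma_j).$$
If $G_i(m,\sigma)$ were nonzero, $m_{j,i}$ would diverge. Thus $m=m^*$, which proves (a).

For (b), we may reflect coordinates so that all $m_i^*>0$. By (4) and (7), $(m^*,cm^*)$ is a fixed point. Let $\phi(z)=z-1-\log z$, and define
$$\mathcal E(m)=\frac{L+\mu}{c^2}\sum_i\phi(m_i^*/m_i)+\mu L\|m-m^*\|^2$$
on the region $\Omega=\{m:m_i\ge2m_i^*/3\text{ for all }i\}$. Since $0\le\phi(z)\le(z-1)^2/z$, the function $\mathcal E$ lies between two positive multiples of $\|m-m^*\|^2$ on $\Omega$.

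Suppose that $m$ and $m'=T(m,cm)$ both lie in $\Omega$. Fix $i$ and put $z=m_i'/m_i$ and $p=m_i^*/m_i$. Then $p\le3/2$ and $p/z\le3/2$. By (4),
$$c^2G_i(m,cm)(m_i'-m_i^*)=(1-z)(z-p).$$
Using $\phi(z)\ge(z-1)^2/(2\max\{1,z\})$, we find
$$
\begin{aligned}
\phi(p)-\phi(p/z)-(1-z)(z-p)&=(z-1)^2(1-p/z)+\phi(z)\\
&\ge(z-1)^2\Big(1-\frac pz+\frac1{2\max\{1,z\}}\Big)\ge0.
\end{aligned}
$$
The last step uses $p/z\le3/2$ when $z\le1$, and $p\le3/2$ when $z\ge1$. Sum over $i$, and apply (9) to the priors $(m,cm)$ and $(m^*,cm^*)$. This gives
$$
\begin{aligned}
\mathcal E(m)-\mathcal E(m')&\ge(L+\mu)\,G(m,cm)\cdot(m'-m^*)+\mu L\big(\|m-m^*\|^2-\|m'-m^*\|^2\big)\\
&\ge\mu L(1-\rho^2)\|m-m^*\|^2.
\end{aligned}\tag{12}
$$
Hence $\mathcal E$ decreases geometrically along the orbits described in (b).

At the fixed point, $s_i<cm_i^*$ for every $i$. By continuity, $\mathcal V$ sends every sufficiently nearby prior to a prior on the floor with mean near $m^*$. By (12), a small sublevel set of $\mathcal E$ on the floor is then invariant. This proves asymptotic stability. □

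With a single parameter, convergence needs no assumption on conditioning.

**Theorem 2** *Let $d=1$ and $c\le1/2$, and let $\ell$ be smooth, positive, integrable and log-concave. Then every orbit converges, either to a fixed point or to the point mass at zero.*

The proof is given in Appendix A.

## 4 Counterexamples

We first define what it means for MBE to follow a vector field, and give a sufficient condition. We then verify the condition for logistic regression and for likelihoods just above the threshold.

### 4.1 Emulation of vector fields

Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$. An *inward field* is a continuous map $X:\mathbb B\to\mathbb R^k$ with $y\cdot X(y)<0$ whenever $\|y\|=1$.

Let $C\subset\mathbb R^d$ be a compact convex set with nonempty interior that meets no coordinate hyperplane. For $0<\omega<1$, put
$$\mathcal W(C,\omega)=\Big\{(m,\sigma):m\in C,\ \ 1-\omega\le\frac{\sigma_i}{c|m_i|}\le1+\omega\text{ for all }i\Big\}.$$

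**Definition 1** A likelihood *emulates $X$ with error $\delta$* if there are a set $\mathcal W=\mathcal W(C,\omega)$, an affine map $P$ with $P(C)=\mathbb B$, and a step $h\in(0,\delta)$, such that $\mathcal V$ maps $\mathcal W$ into its interior and
$$\big\|P(m')-P(m)-hX(P(m))\big\|<\delta h\qquad\text{for all }(m,\sigma)\in\mathcal W. \tag{13}$$

Thus, along every orbit in $\mathcal W$, the points $y_j=P(m_j)$ form a perturbed Euler scheme for $\dot y=X(y)$ at all times.

**Lemma 2** (a) *There are an inward field in $\mathbb R^2$ and a $\delta>0$ such that, for any likelihood emulating this field with error $\delta$, the means $m_j$ fail to converge from a nonempty open subset of $\mathcal W$.*

(b) *For every $N$, there are an inward field in $\mathbb R$ and a $\delta>0$ such that, for any likelihood emulating this field with error $\delta$, the set $\mathcal W$ contains $N$ disjoint invariant sets with nonempty interiors, each containing a fixed point.*

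*Proof* For (a), take $X(y)=(1/4-\|y\|^2)y+Jy$, where $J$ is rotation by a right angle, and take $\delta=1/200$. Then $\|y\|\le\|X(y)\|\le2$. One update sends $y$ to $y'=y+h(X(y)+e)$ with $\|e\|<\delta$.

If $1/4\le\|y\|\le1/3$, then $y\cdot X(y)\ge1/100$, so $\|y'\|\ge\|y\|$. If $\|y\|\ge1/3$, then $\|y'\|\ge1/3-3\delta>1/4$. Hence the part of $\mathcal W$ where $\|P(m)\|\ge1/4$ is invariant, and it has nonempty interior. On it, every step satisfies $\|y'-y\|\ge h(1/4-\delta)$. The means therefore do not converge.

For (b), take $X(y)=-\sin((4N+1)\pi y/2)$ and
$$I_r=\Big[\frac{4r-1}{4N+1},\frac{4r+1}{4N+1}\Big],\qquad r=1,\dots,N.$$
The field equals $1$ at the left endpoint of $I_r$ and $-1$ at the right endpoint. For small $\delta<1$, the map $y\mapsto y+hX(y)$ is increasing, so (13) shows that the part of $\mathcal W$ where $P(m)\in I_r$ is invariant. In the coordinates $m_i$ and $\sigma_i/(c|m_i|)$, this part is compact and convex. Brouwer's theorem gives a fixed point in it. □

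### 4.2 Weak likelihoods

Let $g\ge0$ be smooth, and suppose that $g$ and its first two derivatives grow at most exponentially. Consider likelihoods $\ell_\epsilon$ satisfying
$$|\ell_\epsilon-1+\epsilon g|\le\epsilon^2g^2. \tag{14}$$
One example is $\ell_\epsilon=e^{-\epsilon g}$. For $m\in(0,\infty)^d$, define
$$F_i(m)=\mathbb E\,\partial_ig(m+cm\circ Z),\qquad K_i(m)=\mathbb E\,\partial_i^2g(m+cm\circ Z),\qquad w_i(m)=-c^2m_i^2F_i(m).$$

**Lemma 3** *Let $C\subset(0,\infty)^d$ be compact and convex. Let $P$ be an affine map with linear part $P_0$ and $P(C)=\mathbb B$, and let $\gamma>0$. Suppose that for every $m\in C$:*

(i) *$m+tw(m)$ is in the interior of $C$ for some $t>0$;*

(ii) *$2F_i(m)<m_iK_i(m)$ for all $i$;*

(iii) *$\|P_0w(m)-\gamma X(P(m))\|<\gamma\delta$.*

*Then for all sufficiently small $\epsilon$, the likelihood $\ell_\epsilon$ emulates $X$ with error $\delta$ on a set $\mathcal W(C,\omega)$. Every orbit in this set is eventually on the floor.*

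*Proof* We first make (i) uniform. Each inclusion in (i) persists under small changes of $m$ and $w(m)$. By convexity, it also persists when $t$ is decreased. Compactness therefore gives $t_0,e_0>0$ such that
$$m+t(w(m)+e)\in\operatorname{int}C\qquad\text{for } m\in C,\ 0<t\le t_0,\ \|e\|\le e_0. \tag{15}$$
In particular, (i)–(iii) are all stable under small uniform changes of $F$ and $K$.

Define $F_i(m,\sigma)$ and $K_i(m,\sigma)$ as above, with $\sigma\circ Z$ in place of $cm\circ Z$. By (14) and Gaussian integration by parts, the posterior moments of $u$ satisfy
$$\mathbb Eu_i=-\epsilon\sigma_iF_i(m,\sigma)+O(\epsilon^2),\qquad \mathbb Eu_i^2=1-\epsilon\sigma_i^2K_i(m,\sigma)+O(\epsilon^2),$$
uniformly on compact sets of priors. On $\mathcal W(C,\omega)$ we thus have $m'=m+\epsilon(w(m)+e)$, where $\|e\|$ is uniformly as small as we wish once $\omega$ and then $\epsilon$ are small. Now (15) gives $m'\in\operatorname{int}C$, and (iii) gives (13) with $h=\gamma\epsilon$.

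Let $\tau_i=\sigma_i/(cm_i)$. The same expansions give
$$\frac{s_i}{cm_i'}=\tau_i\Big[1-\epsilon\sigma_i^2\Big(\frac{K_i(m,\sigma)}2-\frac{F_i(m,\sigma)}{m_i}\Big)+O(\epsilon^2)\Big].$$
By (ii), there is a $b>0$ such that the bracket is at most $1-b\epsilon$ for small $\omega$ and $\epsilon$. Hence $1\le\tau_i'\le\max\{1,(1-b\epsilon)\tau_i\}$. This shows that the updated prior is in the interior of $\mathcal W(C,\omega)$, and that each $\tau_i$ eventually equals 1. □

### 4.3 Logistic regression

We use the model $p(Y=1\mid x)=1/(1+e^{-\theta_0-x\cdot\theta})$, which is one of the benchmarks of Lei et al (2023). The idea is that an observation with a large feature vector $x$ acts mainly through the variance of $x\cdot\theta$. Changing signs in $x$ preserves this variance but changes the direction in which the observation pushes the mean. We can therefore choose the direction of a force separately from its dependence on $m$.

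**Theorem 3** *Let $c,\delta>0$, and let $X$ be an inward field in $\mathbb R^k$. In each of the following settings, there is a finite binary dataset with $k$ features whose logistic likelihood is integrable, has a unique maximizer, and emulates $X$ with error $\delta$:*

(a) *the intercept is fixed at a suitable known value, so that $d=k$;*

(b) *the intercept is estimated with the other parameters, so that $d=k+1$.*

*Proof* The span of the functions $e^{\nu\cdot y}$, with $\nu\in\{1,2,\dots\}^k$, consists of $e^{y_1+\dots+y_k}$ times the polynomials in $e^{y_1},\dots,e^{y_k}$. It is dense in the continuous functions on $\mathbb B$, by the Stone–Weierstrass theorem. Choose a finite sum
$$\tilde X(y)=-\sum_\nu b_\nu e^{\nu\cdot y},\qquad b_\nu\in\mathbb R^k,$$
that is inward and uniformly within $\delta/2$ of $X$.

For each $\nu$ in this sum and each sign vector $\xi\in\{-1,1\}^k$, put
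$$a_{\nu,\xi}=2^{-k}\Big(A+\sum_i\frac{\xi_ib_{\nu,i}}{\sqrt{\nu_i}}\Big),\qquad x_{\nu,\xi}=\frac tc\big(\xi_1\sqrt{\nu_1},\dots,\xi_k\sqrt{\nu_k}\big).$$
Here $A$ is large enough to make every $a_{\nu,\xi}$ positive, and $t>1$ will be chosen later. Summing over the signs gives
$$\sum_\xi a_{\nu,\xi}\,\xi_i\sqrt{\nu_i}=b_{\nu,i}. \tag{16}$$

Define
$$E_x(m)=\mathbb E\,e^{x\cdot(m+cm\circ Z)}=\exp\sum_i\Big(x_im_i+\tfrac12c^2x_i^2m_i^2\Big),\qquad g(\theta)=\sum_{\nu,\xi}\frac{a_{\nu,\xi}}{E_{x_{\nu,\xi}}(\mathbf 1)}\,e^{x_{\nu,\xi}\cdot\theta}.$$
Take $C=\mathbf 1+t^{-2}\mathbb B$ and $P(m)=t^2(m-\mathbf 1)$. For $x=x_{\nu,\xi}$ and $y=P(m)$,
$$\frac{E_x(m)}{E_x(\mathbf 1)}=\exp\sum_i\Big(\nu_iy_i+\frac{x_iy_i}{t^2}+\frac{\nu_iy_i^2}{2t^2}\Big)\longrightarrow e^{\nu\cdot y}$$
uniformly on $\mathbb B$ as $t\to\infty$. Together with (16), this gives the uniform limits
$$\frac ctF(m)\to-\tilde X(y),\qquad \frac{c^2}{t^2}K_i(m)\to A\sum_\nu\nu_ie^{\nu\cdot y}>0,\qquad \frac{P_0w(m)}{ct^3}\to\tilde X(y).$$
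For large $t$, the first two limits give condition (ii) of Lemma 3. The third gives (i) and (iii) with $\gamma=ct^3$. Fix such a $t$.

The three conditions survive small changes in the coefficients of $g$. They also survive multiplication of $g$ and $\gamma$ by the same positive constant. We may therefore assume that $g(\theta)=\sum_xn_xe^{x\cdot\theta}$ with positive integers $n_x$.

Form a dataset with $n_x$ copies of each feature vector $x$, all with label 0. With the intercept fixed at $\log\epsilon$, its likelihood is
$$\ell_\epsilon(\theta)=\prod_x\big(1+\epsilon e^{x\cdot\theta}\big)^{-n_x}.$$
It satisfies $e^{-\epsilon g}\le\ell_\epsilon\le(1+\epsilon g)^{-1}$, which implies (14). Lemma 3 thus applies with $\epsilon=1/q$ for a large integer $q\ge8$. The features include all sign changes of a vector with nonzero entries. Hence $-\log\ell_\epsilon$ is strictly convex and grows at least linearly in every direction. This proves (a).

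For (b), add $r(q+1)$ observations with feature vector zero, of which $r$ have label 1. The likelihood becomes
$$Q(\theta_0)^r\prod_x\big(1+e^{\theta_0+x\cdot\theta}\big)^{-n_x},\qquad Q(\theta_0)=\frac{e^{\theta_0}}{(1+e^{\theta_0})^{q+1}}.$$
Its negative logarithm is again strictly convex and coercive. The function $Q$ is strictly log-concave with mode $\log\epsilon$. As $r\to\infty$, the density proportional to $Q^r$ therefore converges, together with its first two moments, to the point mass at $\log\epsilon$.

Let $C'=[\log\epsilon-1,\log\epsilon+1]\times C$, which meets no coordinate hyperplane. Multiply the prior density by the product over $x$, and integrate over $\theta$ against $1$, $\theta_i$ or $\theta_i^2$. The results are bounded and jointly continuous in $\theta_0$ and in the prior, as the prior ranges over the compact set $\mathcal W(C',\omega)$. The integral against 1 is positive.

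It follows that, uniformly on $\mathcal W(C',\omega)$, the posterior mean and standard deviation of $\theta_0$ tend to $\log\epsilon$ and 0. The corresponding quantities for $\theta$ tend to those in (a). The requirements of Definition 1 are open conditions on a compact set, so they hold for large $r$, with $P$ ignoring the intercept. □

Combining Theorem 3 with Lemma 2 disproves both parts of the conjecture for the operator (3).

**Corollary 2** *For every $c>0$, with either a suitable known intercept or an estimated intercept, there are logistic regression datasets with a unique MLE of each of the following kinds:*

(a) *two features, and means that fail to converge from a nonempty open set of priors;*

(b) *one feature, and at least $N$ fixed points lying in disjoint invariant sets with nonempty interiors, for any prescribed $N$.*

### 4.4 Likelihoods above the threshold

The next construction divides the parameters into large blocks. Under a prior on the floor whose means in a block all equal $x>0$, the coordinates of that block have average close to $x$ and spread close to $cx$. A convex function can depend on both quantities. At condition number $\kappa_c$, their effects on the mean can cancel exactly, so that a small perturbation determines the motion.

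**Theorem 4** *Let $c,\delta>0$ and $\kappa>\kappa_c$, and let $X$ be an inward field in $\mathbb R^k$. For some $d$, there is a smooth likelihood on $\mathbb R^d$ with condition number at most $\kappa$ that emulates $X$ with error $\delta$. We may take $C\subset[8,12]^d$, with every orbit in $\mathcal W(C,\omega)$ eventually on the floor.*

*Proof* By uniform approximation, we may assume that $X$ is smooth on $\mathbb R^k$. Let $d=kn$ with $n\ge2$, and split $\theta$ into blocks $\theta^1,\dots,\theta^k\in\mathbb R^n$. Define the block averages and spreads by
$$x_a(\theta)=\frac1n\sum_i\theta_i^a,\qquad r_a(\theta)=n^{-1/2}\|\theta^a-x_a(\theta)\mathbf 1\|.$$

*The critical function.* Let $\alpha=\arctan c$ and $\beta=\alpha/2$. Then $\kappa_c=\cot^2\beta$ and $\kappa_c-1=\cos\alpha/\sin^2\beta$. Let $D(x,r)$ be the distance in the plane from $(x,r)$ to the sector $\{|r|\le x\tan\beta\}$. Put
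$$\varphi_0(x,r)=\frac12\sum_{a=1}^k\Big[x_a^2+r_a^2+(\kappa_c-1)D(x_a,r_a)^2\Big].$$
The quantity $nD(x_a(\theta),r_a(\theta))^2$ is the squared distance from $\theta^a$ to the convex cone $\{r_a\le x_a\tan\beta\}$ in $\mathbb R^n$. Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. Hence $n\varphi_0(x(\theta),r(\theta))$ is 1-strongly convex, with a $\kappa_c$-Lipschitz gradient.

Near the ray $\{(x,cx):x>0\}$, we have $D=r\cos\beta-x\sin\beta$. On the ray, this equals $x\sin\beta/\cos\alpha$. Therefore, for $x\in(0,\infty)^k$,
$$\partial_{x_a}\varphi_0(x,cx)=x_a-(\kappa_c-1)\frac{x_a\sin^2\beta}{\cos\alpha}=0. \tag{17}$$

*The perturbation.* Let $x^0=(10,\dots,10)\in\mathbb R^k$. Choose a smooth function $\chi$, compactly supported in $\mathbb R^k\times(0,\infty)^k$, that agrees with
$$-\sum_a\Big(x_a-\frac{r_a}c\Big)\frac{c^2}{r_a^2}\,X_a\Big(\frac rc-x^0\Big)$$
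near the set $\{(x,cx):x\in x^0+\mathbb B\}$. Put $\varphi=\varphi_0+\eta\chi$ and $g(\theta)=n\varphi(x(\theta),r(\theta))$. By (17),
$$\partial_{x_a}\varphi(x,cx)=-\eta X_a(x-x^0)/x_a^2\qquad\text{for }x\in x^0+\mathbb B. \tag{18}$$

Where all $r_a>0$, the Jacobian of $\theta\mapsto\sqrt n\,(x(\theta),r(\theta))$ has orthonormal rows. Also, $n\nabla^2r_a$ is $1/r_a$ times an orthogonal projection within block $a$. Thus the Hessian of $n\chi(x(\theta),r(\theta))$ has operator norm at most
$$A=\sup\|\nabla^2\chi\|+\max_a\sup|\partial_{r_a}\chi|/r_a,$$
which is independent of $n$. Fix $\eta>0$ such that
$$\eta A\le\tfrac12,\qquad \eta\max_{\mathbb B}\|X\|\le1,\qquad \frac{\kappa_c+\eta A}{1-\eta A}\le\kappa.$$
Then $g$ is $(1-\eta A)$-strongly convex, with a $(\kappa_c+\eta A)$-Lipschitz gradient. Where $r_a>0$,
$$\frac{\partial g}{\partial\theta_i^a}=\partial_{x_a}\varphi+\lambda_a\,(\theta_i^a-x_a),\qquad \lambda_a=\frac{\partial_{r_a}\varphi}{r_a}. \tag{19}$$
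The function $D^2/2$ is convex, is even in $r$, and has a 1-Lipschitz gradient. Hence $0\le\partial_r(D^2/2)\le r$ for $r>0$, and so $1/2\le\lambda_a\le\kappa_c+1/2$.

*The drift.* Write $e_i^a(m)=m_i^a-x_a(m)$. For $0<\zeta<1$, define
$$C=\{m:x(m)\in x^0+\mathbb B,\ |e_i^a(m)|\le\zeta\text{ for all }a,i\},\qquad P(m)=x(m)-x^0.$$
Then $C\subset[8,12]^d$. In what follows, $O(\cdot)$ has constants independent of $n$ and $\zeta$, and $o(1)$ tends to zero as $n\to\infty$. Both are uniform in $m\in C$ and in the indices.

Let $\theta=m+cm\circ Z$, and write $x=x(m)$. The variables $x_a(\theta)$ and $n^{-1}\|\theta^a\|^2$ have variances $O(1/n)$. Their means are $x_a$ and $(1+c^2)(x_a^2+r_a(m)^2)$, respectively. It follows that $(x(\theta),r(\theta))-(x,\hat r)\to0$ in $L^1$, where
$$\hat r_a=\sqrt{c^2x_a^2+(1+c^2)r_a(m)^2}=cx_a+O(\zeta^2).$$
The points $(x,\hat r)$ lie in a fixed compact subset of $\mathbb R^k\times(0,\infty)^k$.

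We now take expectations in (19). The function $\partial_{x_a}\varphi$ is Lipschitz, and $\lambda_a$ is bounded and continuous. The variable $\theta_i^a-x_a(\theta)$ has mean $e_i^a(m)$ and bounded second moment. Using (18), with $y=P(m)$ and $\hat\lambda_a=\lambda_a(x,\hat r)$, we obtain
$$F_i^a(m)=-\frac{\eta X_a(y)}{x_a^2}+\hat\lambda_ae_i^a(m)+O(\zeta^2)+o(1). \tag{20}$$
Multiplying by $-c^2(x_a+e_i^a(m))^2$ gives
$$w_i^a(m)=c^2\eta X_a(y)-c^2q_ae_i^a(m)+O(\zeta^2)+o(1),$$
where $q_a=\hat\lambda_ax_a^2-2\eta X_a(y)/x_a\ge1$ does not depend on $i$. The deviations $e_i^a(m)$ sum to zero within each block, so
$$P_0w(m)=c^2\eta X(y)+O(\zeta^2)+o(1),\qquad e_i^a(w(m))=-c^2q_ae_i^a(m)+O(\zeta^2)+o(1). \tag{21}$$

Choose $\zeta$ small and then $n$ large. The first relation in (21) gives condition (iii) of Lemma 3 with $\gamma=c^2\eta$. It also gives $y\cdot P_0w(m)<0$ when $\|y\|=1$. The second relation shows that $e_i^a(w(m))$ and $e_i^a(m)$ have opposite signs when $|e_i^a(m)|=\zeta$. Thus $w(m)$ points strictly inward at every active constraint of $C$, which is condition (i). By (20), we may also arrange that $|F_i^a|<1$ on $C$.

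Finally, convolve $g$ with a smooth probability kernel of very small support, and add a constant to make it nonnegative. This preserves the convexity and Lipschitz constants and changes $F$ arbitrarily little. The resulting function is smooth and has $K_i^a\ge1/2$. Hence $2F_i^a<2<m_i^aK_i^a$, which is condition (ii). Lemma 3 applied to $\ell_\epsilon=e^{-\epsilon g}$ completes the proof. □

**Corollary 3** *Let $c>0$ and $\kappa>\kappa_c$. Among smooth likelihoods of condition number at most $\kappa$, in unrestricted dimension:*

(a) *there are likelihoods with arbitrarily many fixed points;*

(b) *there is a likelihood with a fixed point $(m^*,cm^*)$ and a nonempty open set of priors whose orbits are eventually on the floor, satisfy $m_{j,i}/m_i^*\ge2/3$ for all $i$ and $j$, and do not converge.*

*Moreover, for every $\kappa>1$, the constant in (11) cannot be replaced by a smaller one that is independent of the dimension.*

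*Proof* Apply Theorem 4 to the fields of Lemma 2. In (b), Brouwer's theorem gives a fixed point in $\mathcal W$, and (7) shows that it is on the floor. The bound on the ratios follows from $C\subset[8,12]^d$.

For the last assertion, let $0<\Lambda'<\Lambda$ and take $c=1/\Lambda'$. Then $\kappa>\kappa_c$. The construction for (a) gives distinct positive vectors $m$ and $m'$ with $M(cm)=m$ and $M(cm')=m'$. For this pair, $\|M(cm)-M(cm')\|=\Lambda'\|cm-cm'\|$. □

## 5 Conclusion

We have shown that the convergence of exact multi-pass updates does not extend to Gaussian variance boosting with a floor on the coefficient of variation. It fails for logistic regression with two features, however small the floor. For smooth strongly log-concave likelihoods, $\kappa_c$ is the exact dimension-free threshold for the limit to be independent of the prior. In terms of the tuning constant, choosing $c<2\sqrt\kappa/(\kappa-1)$ guarantees that only one limit is possible, and no larger bound does so in all dimensions.

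The counterexamples are existence results. Their data are only weakly informative about the moving parameters, the logistic oscillations have small amplitude, and the examples near the threshold use a large dimension. They do not show that these effects occur on the datasets studied by Lei et al (2023). Nor do they concern constant variance floors, log-normal factors, or moment matching without boosting. We have not settled the boundary case $\kappa=\kappa_c$, or whether every orbit converges when $\kappa<\kappa_c$ outside the setting of Theorem 2.

## Appendix A. Proof of Theorem 2

Let $\bar u$ and $v$ be the posterior mean and variance of $u$. Since $f''$ is not identically zero, (5) gives $0<v<1$. Differentiating the posterior mean gives
$$\partial_mT=v,\qquad \partial_\sigma T=\operatorname{Cov}(u,u^2)=\mathbb E(u-\bar u)^3+2\bar uv.$$
By (5), $\operatorname{Var}\big((u-\bar u)^2\big)\le4v$. The Cauchy–Schwarz inequality then gives $|\mathbb E(u-\bar u)^3|\le2v$.

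For $x>0$, put $t(x)=T(x,cx)$. Since $\bar u=(t(x)-x)/(cx)$ at this prior and $c\le1/2$,
$$t'(x)\ge v(1-2c+2c\bar u)\ge0\qquad\text{whenever }t(x)\ge x. \tag{22}$$

We claim that if $m\le\sigma/c<m'=T(m,\sigma)$, then $t(m')\ge m'$. Put $x_0=\sigma/c$. Since $T$ increases in $m$, we have $t(x_0)\ge m'>x_0$. Suppose that $x_1$ is the first point of $(x_0,m')$ with $t(x_1)=x_1$. By (22), $t$ is nondecreasing on $[x_0,x_1]$, so $t(x_1)\ge m'>x_1$, a contradiction. Hence (22) applies throughout $[x_0,m']$, and the claim follows.

Every orbit satisfies $\sigma_j\ge c|m_j|$ for $j\ge1$. We distinguish two cases.

First, suppose that $\sigma_{j+1}>\sigma_j$ for some $j\ge1$. The posterior standard deviation is below $\sigma_j$, so $\sigma_{j+1}=c|m_{j+1}|$. After a reflection, we may assume that $m_{j+1}>0$. The claim gives $m_{j+2}\ge m_{j+1}$, and hence $\sigma_{j+2}=cm_{j+2}$. If equality holds, the orbit has reached a fixed point. Otherwise the claim applies again. By induction, the orbit stays on the floor and its mean is nondecreasing. Dominated convergence gives
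$$\lim_{x\to\infty}t(x)=\frac{\int\theta\,\ell(\theta)\,d\theta}{\int\ell(\theta)\,d\theta}<\infty.$$
The means are therefore bounded, and the orbit converges.

Second, suppose that $\sigma_j$ is nonincreasing for $j\ge1$, with limit $\sigma_\infty$. If $\sigma_\infty=0$, then $|m_j|\le\sigma_j/c\to0$. If $\sigma_\infty>0$, let $M$ maximize $m\mapsto\mathbb E\,\ell(m+\sigma_\infty Z)$, so that $T(M,\sigma_\infty)=M$. The means are bounded. On a compact interval containing them and $M$, we have $0<\partial_mT(\cdot,\sigma_\infty)\le v_0<1$. Thus
$$|m_{j+1}-M|\le v_0|m_j-M|+o(1),$$
and $m_j\to M$.

In either case, a limit with positive standard deviation is a fixed point, because $\mathcal V$ is continuous. □
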